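\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dive}{div}
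\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\centerline{\Large\textbf{The optimal segmentations of a Mumford--Shah functional}}
\vskip 3mm
\centerline{\Large\textbf{with Haj\l asz seminorms}}
\vskip 10mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
In two-phase piecewise smooth segmentation, the domain of an image is split into a set $E$ and its complement, and the image is smoothed on each part. Fonseca, Kreusser, Sch\"onlieb and Thorpe introduced a version of this model in which smoothness is measured by Haj\l asz's pointwise seminorm. We ask which sets $E$ their model can return. Our main result is that they are exactly the $\Lambda$-minimizers of the perimeter, for grey-scale and colour images and for all values of the parameters. In particular, edges have no singular points in dimensions up to seven, although edges can cross in the plane when smoothness is measured by the gradient. The proof rests on a Lipschitz estimate for vector-valued minimizers which holds for every probability measure on $\R^d$, with an absolute constant. As a consequence, minimizers of the associated phase-field scheme exist and converge along subsequences, with no regularity hypothesis on the limit.

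\vskip 5mm
\noindent{\bf AMSC:} 49N60, 49Q20, 46E36, 49J45, 68U10.

\noindent{\bf Keywords:} image segmentation, Haj\l asz gradient, Bochner inequality, almost minimizers of the perimeter.

\section{Introduction}

A segmentation method divides an image into regions, such as an organ and the tissue around it. Every variational method does so with a geometric bias: some shapes are never returned, whatever the image and however the parameters are tuned. To interpret the output of a model, one should know which shapes these are.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary. By an \emph{image} we mean a bounded Borel function $u_0\colon\Omega\to\R^m$, $m\geq 1$. In the model of Mumford and Shah \cite{MS}, the image is approximated by a function which is smooth away from a set of edges. They conjectured that optimal edges in the plane are regular arcs which may end at crack tips or meet in triple junctions. We refer to \cite{AFP,DLF} for the resulting regularity theory; a proof of the interior statement is given in the recent preprint \cite{OAI}. For piecewise constant approximations, as in the Chan--Vese model \cite{CV}, the fidelity term is a volume-order perturbation of the perimeter, and the theory of almost minimal boundaries applies \cite{MT}.

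Between these two lies the two-phase piecewise smooth model of Vese and Chan \cite{VC} and of Tsai, Yezzi and Willsky \cite{TYW}. With an exponent $1<p<+\infty$ and weights $\mu,\nu>0$, its energy is
\begin{equation}\label{eq:local}
\int_E\big(|c^{(1)}-u_0|^p+\mu|\nabla c^{(1)}|^p\big)\di x+\int_{\Omega\setminus E}\big(|c^{(2)}-u_0|^p+\mu|\nabla c^{(2)}|^p\big)\di x+\nu P(E),
\end{equation}
where $P(E)$ is the perimeter of $E$ in $\Omega$. Here the gradient terms can compete with the perimeter at small scales. Moreover, joining two nearby parts of one phase is expensive if they carry different values.

In order to treat a phase-field approximation of \eqref{eq:local}, Fonseca, Kreusser, Sch\"onlieb and Thorpe \cite{FKST} regard each phase as a probability measure $\lambda$ and use the Sobolev seminorm of Haj\l asz \cite{Haj}. A function $g\ge0$ is a \emph{Haj\l asz gradient} of $c$ if
\begin{equation}\label{eq:haj}
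|c(x)-c(y)|\le|x-y|\,\big(g(x)+g(y)\big)
\end{equation}
for all $x,y$ outside a $\lambda$-null set, and $\|c\|_{L^{1,p}(\lambda)}$ is the infimum of $\|g\|_{L^p(\lambda)}$ over such $g$. Put
\[
\cB_\mu(\lambda;c):=\|c-u_0\|_{L^p(\lambda)}^p+\mu\|c\|^p_{L^{1,p}(\lambda)} .
\]
For $v\in L^1(\Omega)$ let $\lambda_{|v|}$ be the measure on $\Omega$ with density $|v|/\|v\|_{L^1}$, or the zero measure if $v=0$. The phase-field energy of \cite{FKST} and its sharp interface limit are
\begin{align}
\E_{\mu,\eps}(v,c^{(1)},c^{(2)})&:=\cB_\mu(\lambda_{|v|};c^{(1)})+\cB_\mu(\lambda_{|1-v|};c^{(2)})+\frac{\nu}{c_W}\E^{GL}_\eps(v),\label{eq:diffuse}\\
\E_\mu(\chi_E,c^{(1)},c^{(2)})&:=\cB_\mu(\lambda_{\chi_E};c^{(1)})+\cB_\mu(\lambda_{\chi_{\Omega\setminus E}};c^{(2)})+\nu P(E).\label{eq:sharp}
\end{align}
In \eqref{eq:sharp} we allow $\mu=+\infty$, with $\infty\cdot0=0$; this is the piecewise constant case. In \eqref{eq:diffuse},
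\[
\E_\eps^{GL}(v):=\int_\Omega\Big(\eps|\nabla v|^2+\frac1\eps W(v)\Big)\di x\quad\text{for }v\in W^{1,2}(\Omega),\qquad c_W:=2\int_0^1\sqrt{W(t)}\di t,
\]
and the potential is subject to the following condition.

\begin{assumption}\label{ass:W}
The function $W\colon\R\to[0,+\infty)$ is continuous, its zero set is $\{0,1\}$, and $\liminf_{|t|\to\infty}W(t)/|t|>0$.
\end{assumption}

On a smooth domain the Haj\l asz seminorm is comparable to the $L^p$ norm of the gradient, and in \cite{FKST} it serves as a substitute for that norm. Comparable energies need not have similar minimizers, however. It is therefore natural to ask \emph{which sets $E$ minimize \eqref{eq:sharp} for some image}. To our knowledge this question has not been considered, and we answer it in this paper.

\subsection{Contributions}
The answer involves the following two notions.

\begin{definition}
A measurable set $E\subset\Omega$ is an \emph{optimal segmentation} of $u_0$ if $(\chi_E,c^{(1)},c^{(2)})$ minimizes $\E_\mu$ for some $c^{(1)},c^{(2)}$. It is a \emph{$\Lambda$-minimizer} of the perimeter, where $0\le\Lambda<+\infty$, if
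\begin{equation}\label{eq:Lambda}
P(E)\le P(F)+\Lambda|E\triangle F|\qquad\text{for all measurable }F\subset\Omega .
\end{equation}
\end{definition}

Throughout, $R>0$ is the radius of a closed ball in $\R^m$ containing the values of $u_0$.

\begin{theorem}\label{th:main}
Let $m\ge1$, $1<p<+\infty$, $\nu>0$ and $\mu\in(0,+\infty]$. A set $E\subset\Omega$ is an optimal segmentation of some image if and only if it is a $\Lambda$-minimizer for some $\Lambda$. More precisely:
\begin{enumerate}
\item[(i)] Every image has an optimal segmentation. Each one is a $\Lambda$-minimizer, with $\Lambda$ depending only on $\Omega$, $p$ and $R^p/\nu$.
\item[(ii)] Let $E$ be a $\Lambda$-minimizer and $e\in\R^m$ a unit vector. For all large $L$, the optimal segmentations of $L\chi_Ee$ are, up to null sets, exactly $E$ and $\Omega\setminus E$.
\end{enumerate}
\end{theorem}

Thus the piecewise smooth model produces the same shapes as the piecewise constant one, and $\Lambda$ stays bounded even as $\mu\to0$. The structure of the edges follows.

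\begin{corollary}[Regularity of edges]\label{cor:edges}
Let $E$ be an optimal segmentation. Outside a relatively closed singular set, $\Omega\cap\partial E$ is a $C^{1,\alpha}$ hypersurface for all $\alpha<1/2$, with weak mean curvature bounded independently of $\mu$. The singular set is empty if $d\le7$ and has Hausdorff dimension at most $d-8$ otherwise. It can be nonempty for $d=8$. If $d=2$, a set $E\Subset\Omega$ is an optimal segmentation of some image if and only if it is equivalent to an open set with $C^{1,1}$ boundary.
\end{corollary}

Theorem \ref{th:main} and Corollary \ref{cor:edges} are false for \eqref{eq:local}: in Appendix \ref{app} we give a planar image whose optimal edges cross. The difference comes from the next estimate, which is the main step of the paper and is valid for all $d,m\ge1$.

\begin{theorem}[Lipschitz estimate]\label{th:lip}
Let $\lambda$ be any Borel probability measure on $\R^d$, let $1<p<+\infty$ and $0<\mu<+\infty$, and let $u_0\colon\R^d\to\R^m$ be a Borel function with values in a ball of radius $R$. Let $c$ be the minimizer of $\cB_\mu(\lambda;\cdot)$ and $g$ its Haj\l asz gradient of least $L^p(\lambda)$ norm. Then
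\begin{equation}\label{eq:lip}
g\le 8R\mu^{-1/p}\qquad\lambda\text{-a.e.}
\end{equation}
In particular, $c$ has a $16R\mu^{-1/p}$-Lipschitz representative. For $m=1$, the smallest constant which can replace $8$ in \eqref{eq:lip} is $\kappa_p:=\frac2p(p-1)^{1-1/p}$.
\end{theorem}

The closest results we know concern energies built from derivatives. For these, a doubling measure and a Poincar\'e inequality give only H\"older continuity in general, and Lipschitz estimates are proved under conditions of curvature type; see Koskela, Rajala and Shanmugalingam \cite{KRS} and Jiang \cite{Jiang} for $p=2$, and Schulz and Violo \cite{SV} for all $p$. Theorem \ref{th:lip} makes no assumption on $\lambda$, so it can be applied to a phase about which nothing is yet known. Its proof uses a Bochner-type inequality for pairs satisfying \eqref{eq:haj}, which appears to be new. Two ingredients are classical: the variance identity behind Kirszbraun's theorem \cite{Kir}, and Bernstein's device of adding a multiple of $|c|^2$ to the gradient before taking a maximum.

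Theorem \ref{th:lip} applies to diffuse phases as well. In \cite[Corollary 1.3]{FKST}, minimizers of \eqref{eq:diffuse} are assumed to exist, and their convergence in the space $\CL^p$ (see Section \ref{sec:notation}) is obtained provided the limit set satisfies lower density bounds for the perimeter. We remove both hypotheses and obtain uniform convergence.

\begin{corollary}[Convergence of minimizers]\label{cor:conv}
Let Assumption \ref{ass:W} hold, and let $\eps_n,\mu_n\in(0,+\infty)$ satisfy $\eps_n\to0$ and $\mu_n\to\mu\in(0,+\infty]$. Then each $\E_{\mu_n,\eps_n}$ has a minimizer, and $\min\E_{\mu_n,\eps_n}\to\min\E_\mu$. For any minimizers $(v_n,c_n^{(1)},c_n^{(2)})$, the functions $c_n^{(i)}$ have $16R\mu_n^{-1/p}$-Lipschitz representatives such that, along a subsequence,
\[
v_n\to\chi_E\ \text{ in }L^1(\Omega),\qquad c_n^{(i)}\to c^{(i)}\ \text{ uniformly on }\overline\Omega,\quad i=1,2,
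\]
where $(\chi_E,c^{(1)},c^{(2)})$ minimizes $\E_\mu$. If $0<|E|<|\Omega|$, the subsequence also converges in $\CL^p$.
\end{corollary}

The condition $0<|E|<|\Omega|$ only ensures that both limit measures are probability measures, so that the $\CL^p$ distance is defined.

\subsection{Overview}
Section \ref{sec:def} fixes the notation and states the known results that we use. In Section \ref{sec:finite} we prove Theorem \ref{th:lip} for finitely supported measures, first for grey-scale and then for colour images. General measures are treated in Section \ref{sec:general}. Theorem \ref{th:main} and the two corollaries are proved in Section \ref{sec:seg}.

\section{Definitions and preliminary results}\label{sec:def}

\subsection{Notation}\label{sec:notation}
We write $|\cdot|$ both for the Euclidean norm and for Lebesgue measure, and $\partial^*E$ for the reduced boundary of $E$ in $\Omega$. Sets of finite perimeter are modified on a null set so that $\Omega\cap\partial E$ is the closure of $\partial^*E$ in $\Omega$. Translating in $\R^m$, we assume that $|u_0|\le R$, and we extend $u_0$ by zero to $\R^d$ when necessary. For probability measures we set $\|\lambda-\lambda'\|:=\sup_A|\lambda(A)-\lambda'(A)|$, so that
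\begin{equation}\label{eq:tv}
\Big|\int\phi\di\lambda-\int\phi\di\lambda'\Big|\le M\|\lambda-\lambda'\|\qquad\text{whenever }0\le\phi\le M .
\end{equation}
The $\TL^p$ distance of \cite{GTS} is given by
\[
d_{\TL^p}\big((\lambda,c),(\lambda',c')\big)^p:=\inf_\pi\int\big(|x-y|^p+|c(x)-c'(y)|^p\big)\di\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\lambda$ and $\lambda'$. Convergence of triples $(v,c^{(1)},c^{(2)})$ in $\CL^p$ means convergence of both $(\lambda_{|v|},c^{(1)})$ and $(\lambda_{|1-v|},c^{(2)})$ in $\TL^p$.

\subsection{The problem for one phase}
For a Borel probability measure $\lambda$ on $\R^d$, let $\cA(\lambda)$ be the set of pairs $(c,g)\in L^p(\lambda;\R^m)\times L^p(\lambda)$ such that $g$ is a Haj\l asz gradient of $c$. Define
\[
J_\mu(\lambda;c,g):=\int\big(|c-u_0|^p+\mu g^p\big)\di\lambda,\qquad
\F_\mu(\lambda):=\inf_{\cA(\lambda)}J_\mu(\lambda;\cdot)=\inf_c\cB_\mu(\lambda;c).
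\]
Testing with $(0,0)$ gives $\F_\mu(\lambda)\le R^p$. For the zero measure we put $\F_\mu(0):=0$.

\begin{lemma}\label{lem:exist}
For $\mu\in(0,+\infty]$, the functional $J_\mu(\lambda;\cdot)$ has a unique minimizer $(c,g)$ in $\cA(\lambda)$. Every minimizing sequence converges weakly to it, and $|c|\le R$ $\lambda$-a.e.
\end{lemma}

\begin{proof}
The set $\cA(\lambda)$ is convex. It is closed, as one sees by passing to a.e.\ convergent subsequences and discarding countably many null sets. For $\mu<+\infty$ the functional is continuous, coercive and strictly convex, so the first two claims follow from reflexivity. For $\mu=+\infty$ the same argument applies to the pairs with $g=0$ and $c$ constant. Composing $c$ with the nearest point projection onto $\{|\xi|\le R\}$ preserves \eqref{eq:haj} and does not increase $|c-u_0|$. By uniqueness, $|c|\le R$.
\end{proof}

We call $(c,g)$ the \emph{optimal pair} for $\lambda$. It is the pair appearing in Theorem \ref{th:lip}.

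\subsection{Extension and approximation}
By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of $\R^d$ to $\R^m$ extends to $\R^d$ with the same Lipschitz constant. After projecting, the extension also keeps a bound $|c|\le R$.

We use two facts about Borel probability measures on Euclidean space \cite[Theorems 11.4.1 and 11.7.2]{Dud}. The empirical measures of an i.i.d.\ sequence converge weakly to its law almost surely (Varadarajan). A weakly convergent sequence of probability measures and its limit are the laws of an almost surely convergent sequence of random variables and its limit (Skorokhod).

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence}
Extended real-valued functions $f_n$ on a metric space $\Gamma$-converge to $f$ if $f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$, and each $x$ has a \emph{recovery sequence} $x_n\to x$ with $f_n(x_n)\to f(x)$. On a separable metric space every sequence of functions has a $\Gamma$-convergent subsequence, and the limit is lower semicontinuous \cite[Theorem 8.5 and Proposition 6.8]{DM}.

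\begin{theorem}[\cite{Mod,Ste,FT}]\label{th:MM}
Let Assumption \ref{ass:W} hold and $\eps_n\to0$. The functionals $\E^{GL}_{\eps_n}$, extended by $+\infty$ to $L^1(\Omega)$, $\Gamma$-converge to the functional equal to $c_WP(E)$ at characteristic functions $\chi_E$ and to $+\infty$ elsewhere. Any sequence with $\sup_n\E^{GL}_{\eps_n}(v_n)<+\infty$ is relatively compact in $L^1(\Omega)$.
\end{theorem}

\subsection{Sets of finite perimeter}
The relative isoperimetric inequality provides $\gamma=\gamma(\Omega)>0$ with
\begin{equation}\label{eq:iso}
P(E)\ge\gamma|E|^{(d-1)/d}\qquad\text{whenever }|E|\le|\Omega|/2 .
\end{equation}

\begin{theorem}[{\cite[Theorems 21.8 and 28.1]{Mag}}]\label{th:reg}
If $E$ is a $\Lambda$-minimizer, then $\partial^*E$ is a $C^{1,\alpha}$ hypersurface for every $\alpha<1/2$. The set $(\Omega\cap\partial E)\setminus\partial^*E$ is closed in $\Omega$, is empty for $d\le7$, and has Hausdorff dimension at most $d-8$ for $d\ge8$.
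\end{theorem}

\section{Lipschitz estimates for finitely supported measures}\label{sec:finite}

In this section $0<\mu<+\infty$, and the support of $\lambda$ is a finite set $X\subset\R^d$. Given a pair $(c,g)$ with $g\geq 0$ which satisfies \eqref{eq:haj} on $X$, and a point $x\in X$, we write
\[
z_y:=y-x,\qquad f_y:=c(y)-c(x),\qquad
N(x):=\big\{y\in X\setminus\{x\}\colon |f_y|=|z_y|\,(g(x)+g(y))\big\}.
\]
Thus $N(x)$ consists of the points for which \eqref{eq:haj} is an equality. If $g(x)>0$, then $f_y\ne0$ for $y\in N(x)$.

\begin{lemma}[Optimality conditions]\label{lem:EL}
Let $(c,g)$ be the optimal pair for $\lambda$, and let $g(x)>0$. There are numbers $\pi_y\ge0$, $y\in N(x)$, not all zero, such that
\begin{equation}\label{eq:EL}
|c(x)-u_0(x)|^{p-2}\big(c(x)-u_0(x)\big)=\sum_y\pi_y\frac{f_y}{|f_y|},\qquad
\mu g(x)^p\le\sum_y\pi_y|f_y| .
\end{equation}
\end{lemma}

\begin{proof}
Keep the values at all other points fixed. Then $(c(x),g(x))$ minimizes $\frac1p|\xi-u_0(x)|^p+\frac\mu pt^p$ over the $(\xi,t)\in\R^m\times(0,+\infty)$ satisfying
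\[
|\xi-c(y)|-|z_y|\,(t+g(y))\le0\qquad\text{for all }y\in X\setminus\{x\}.
\]
This problem is convex, its constraints hold strictly for large $t$, and the active ones are differentiable at the minimizer. Hence Lagrange multipliers $\pi_y\geq0$ exist. Differentiation in $\xi$ gives the identity in \eqref{eq:EL}. Differentiation in $t$ gives $\mu g(x)^{p-1}=\sum_y\pi_y|z_y|$. We multiply by $g(x)$ and use $g(x)|z_y|\le|f_y|$ on $N(x)$.
\end{proof}

The masses of $\lambda$ do not appear in \eqref{eq:EL}. To bound $g$, we need a point where $g$ is nearly maximal and where the first sum in \eqref{eq:EL} does not cancel too much. For grey-scale images there is a point with no cancellation at all.

\begin{proposition}[Grey-scale images]\label{prop:scalar}
If $m=1$, the optimal pair satisfies $g\le\kappa_pR\mu^{-1/p}$ on $X$. No smaller constant is valid for all measures supported on two points.
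\end{proposition}

\begin{proof}
Assume $T:=\max g>0$. Among the points where $g=T$, let $x$ be one where $c$ is largest. Suppose that $y,y'\in N(x)$ satisfy $c(y)>c(x)>c(y')$, and put $a=|z_y|$, $b=|z_{y'}|$. Then
\[
a\,(T+g(y))+b\,(T+g(y'))=c(y)-c(y')\le(a+b)\,(g(y)+g(y')),
\]
that is, $(a+b)T\le b\,g(y)+a\,g(y')$. This forces $g(y)=T$, contrary to the choice of $x$. Hence all $f_y$, $y\in N(x)$, have the same sign. By \eqref{eq:EL}, $c(x)-u_0(x)$ has this sign too, and $r:=|c(x)-u_0(x)|$ satisfies $r^{p-1}=\sum_y\pi_y$. It follows that $|f_y|+r=|c(y)-u_0(x)|\le2R$, and so
\[
\mu T^p\le r^{p-1}(2R-r)\le(\kappa_pR)^p .
\]

For the second claim, let $0<\eta<1$, and set
\[
\tau:=\Big(\frac\eta{1-\eta}\Big)^{\frac1{p-1}},\qquad r:=\frac{2R(p-1)}{p(1+\tau)},\qquad t:=\frac{\kappa_pR\mu^{-1/p}}{1+\tau}.
\]
Take $\lambda=\eta\delta_x+(1-\eta)\delta_y$ with $|x-y|=\mu(t/r)^{p-1}$, and $u_0(x)=R$, $u_0(y)=-R$. Since $|x-y|\,t=2R/(1+\tau)-r$, the pair
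\[
c(x)=R-r,\qquad c(y)=-R+\tau r,\qquad g(x)=t,\qquad g(y)=\tau t
\]
satisfies \eqref{eq:haj} with equality. It satisfies the Lagrange conditions for $\frac1pJ_\mu$ with multiplier $\eta r^{p-1}=(1-\eta)(\tau r)^{p-1}$, so it is optimal by convexity. Now let $\eta\to0$.
\end{proof}

For $m\ge2$ the vectors $f_y$ can point in many directions, and the ordering argument is not available. Its replacement is the following inequality. One may think of $\av{f}$ as a Laplacian of $c$ at $x$ and of $\av{s^2h}$ as a Laplacian of $g$. The inequality then says in particular that $g$ is subharmonic where $c$ is harmonic.

\begin{lemma}[Bochner-type inequality]\label{lem:bochner}
Let $(c,g)$ satisfy \eqref{eq:haj} on $X$, with $g\geq0$ and $g(x)=\frac12$. For $y\in N(x)$ put $h_y:=g(y)-g(x)$ and $s_y:=1+h_y$. If $\av{\cdot}$ denotes the mean with respect to any probability measure on $N(x)$, then
\begin{equation}\label{eq:bochner}
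|\av{f}|^2+2\av{s|z|^2}\av{s^2h}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Primes denote values at a second, independent point of $N(x)$, and $\av{\av{\cdot}}$ is the mean over both points. We have
\[
|f|=s|z|,\qquad|f-f'|\le|z-z'|\,(1+h+h'),\qquad s\ge\tfrac12 .
\]
The identity $|\av f|^2=\av{|f|^2}-\frac12\av{\av{|f-f'|^2}}$ and the symmetry in the two points give $|\av f|^2\ge \mathrm{I}+\mathrm{II}$, where
\[
\mathrm{I}:=\av{s^2|z|^2}-\av{\av{|z|^2(s+h')^2}},\qquad \mathrm{II}:=\av{\av{z\cdot z'\,(1+h+h')^2}} .
\]
Let $S:=\av{s|z|^2}$. Since $\av{|z|^2}\le2S$,
\[
\mathrm{I}=-2S\av h-\av{|z|^2}\av{h^2}\ge-2S\av{h+h^2}=-2S\av{sh}.
\]
For the second term we write $1+h+h'=ss'-hh'$ and expand the square. By the Cauchy--Schwarz inequality,
\[
\mathrm{II}=|\av{s^2z}|^2-2|\av{shz}|^2+|\av{h^2z}|^2\ge-2|\av{shz}|^2\ge-2S\av{sh^2}.
\]
As $sh+sh^2=s^2h$, the sum of the two bounds is \eqref{eq:bochner}.
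\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $(c,g)$ satisfy \eqref{eq:haj} on $X$, with $|c|\le R$, $g\geq0$ and $T:=\max g>0$. There is $x\in X$ with $g(x)\ge\frac9{10}T$ such that
\begin{equation}\label{eq:nocancel}
\sum_{y\in N(x)}a_y|f_y|^2\le7R\,\Big|\sum_{y\in N(x)}a_yf_y\Big|\qquad\text{for all weights }a_y\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ be a maximum point of $g+T|c|^2/(10R^2)$. Then $g(x)\ge\frac9{10}T$. Multiplying $c$, $g$ and $R$ by a common factor, we may assume that $g(x)=\frac12$, so that
\[
\delta:=T/10\in\big[\tfrac1{20},\tfrac1{18}\big].
\]
We may also assume that $\sum_ya_y=1$. Let $\av\cdot$ be the corresponding mean, and put $Q:=\av{|f|^2}>0$ and $\theta:=R|\av f|/Q$. We have to show that $\theta\ge\frac17$.

By the choice of $x$, for $y\in N(x)$ we have
\[
-\tfrac12\le h_y\le b_y:=\frac\delta{R^2}\big(|c(x)|^2-|c(y)|^2\big)=-\frac\delta{R^2}\big(|f_y|^2+2c(x)\cdot f_y\big).
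\]
The two expressions for $b$ show that
\begin{equation}\label{eq:b}
|b|\le\delta,\qquad|b|\le\frac{2\delta}R|f|,\qquad\av b\le-\frac{\delta Q}{R^2}(1-2\theta).
\end{equation}
The function $\varphi(t):=t(1+t)^2=t+(2+t)t^2$ is convex on $[-\frac12,+\infty)$, and
$\varphi(b)\ge b\ge-\frac1{18}>-\frac18=\varphi(-\frac12)$.
Its maximum over $[-\frac12,b]$ is therefore attained at $b$, which gives
\[
s^2h=\varphi(h)\le\varphi(b)\le b+(2+\delta)b^2 .
\]
Using \eqref{eq:b} and $4\delta(2+\delta)\le\frac{37}{81}<\frac12$, we obtain
\[
\av{s^2h}\le-\frac{\delta Q}{R^2}\big(1-2\theta-4\delta(2+\delta)\big)\le-\frac{\delta Q}{2R^2}(1-4\theta).
\]
Suppose that $\theta<\frac17$. Since $s\le1+\delta$, we have $\av{s|z|^2}\ge Q/(1+\delta)$. Inserting the last two estimates in \eqref{eq:bochner} and dividing by $Q^2/R^2$ yields
\[
\theta^2\ge\frac\delta{1+\delta}(1-4\theta)>\frac1{21}\cdot\frac37=\frac1{49},
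\]
a contradiction.
\end{proof}

\begin{proposition}[Colour images]\label{prop:vector}
For every $m\ge1$, the optimal pair satisfies $g\le8R\mu^{-1/p}$ on $X$.
\end{proposition}

\begin{proof}
Assume $\max g>0$. Take $x$ from Lemma \ref{lem:max} and $\pi_y$ from Lemma \ref{lem:EL}, and apply \eqref{eq:nocancel} with $a_y=\pi_y/|f_y|$. This gives
\[
\mu g(x)^p\le\sum_y\pi_y|f_y|\le7R\,|c(x)-u_0(x)|^{p-1}\le7R(2R)^{p-1}\le(7R)^p .
\]
Hence $\max g\le\frac{70}9R\mu^{-1/p}$.
\end{proof}

\section{Lipschitz estimates for general measures}\label{sec:general}

We pass to general measures by sampling. This suits the problem because the restriction of an admissible pair to a sample is again admissible.

\begin{proof}[Proof of Theorem \ref{th:lip}]
Let $K:=8R\mu^{-1/p}$, or $K:=\kappa_pR\mu^{-1/p}$ if $m=1$; note that $\kappa_p\le2$. Fix Borel representatives of the optimal pair $(c,g)$ and a Borel null set outside which \eqref{eq:haj} holds. Let $x_1,x_2,\dots$ be independent samples from $\lambda$, and put $X_n:=\{x_1,\dots,x_n\}$ and $\lambda_n:=\frac1n\sum_{i\le n}\delta_{x_i}$. By Varadarajan's theorem and the strong law of large numbers, we can fix a realization which avoids the null set and for which
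\begin{equation}\label{eq:sample}
(\mathrm{Id}\times u_0)_\#\lambda_n\to(\mathrm{Id}\times u_0)_\#\lambda\ \text{ weakly},\qquad J_\mu(\lambda_n;c,g)\to J_\mu(\lambda;c,g).
\end{equation}
Since $(c,g)\in\cA(\lambda_n)$, we have $\limsup_n\F_\mu(\lambda_n)\le\F_\mu(\lambda)$.

Let $(c_n,g_n)$ be the optimal pair for $\lambda_n$. By Propositions \ref{prop:scalar} and \ref{prop:vector}, $g_n\le K$ on $X_n$. Extend $c_n$ to a $2K$-Lipschitz map on $\R^d$ with $|c_n|\le R$, and set $g_n:=+\infty$ outside $X_n$. Along a subsequence, $c_n$ converges locally uniformly to some $\bar c$, and $g_n$ $\Gamma$-converges on $\R^d$ to a lower semicontinuous function $\bar g\ge0$.

If $x\in\supp\lambda$, then $\dist(x,X_n)\to0$ by \eqref{eq:sample}, and hence $\bar g(x)\le K$. In particular, a recovery sequence for $x$ lies in $X_n$ for large $n$. Given $x,y\in\supp\lambda$, we write \eqref{eq:haj} for $(c_n,g_n)$ along recovery sequences for $x$ and $y$ and pass to the limit. This shows that $(\bar c,\bar g)$ satisfies \eqref{eq:haj} on $\supp\lambda$, so $(\bar c,\bar g)\in\cA(\lambda)$.

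By Skorokhod's theorem, the measures in \eqref{eq:sample} are the laws of random variables $(Y_n,U_n)$ and $(Y,U)$ with $(Y_n,U_n)\to(Y,U)$ almost surely. Then $c_n(Y_n)\to\bar c(Y)$ and $\bar g(Y)\le\liminf_ng_n(Y_n)$ almost surely. Fatou's lemma gives
\[
J_\mu(\lambda;\bar c,\bar g)\le\liminf_{n\to\infty}\mathbb E\big[|c_n(Y_n)-U_n|^p+\mu g_n(Y_n)^p\big]=\liminf_{n\to\infty}\F_\mu(\lambda_n)\le\F_\mu(\lambda).
\]
By uniqueness, $g=\bar g\le K$ $\lambda$-a.e. The optimality of $\kappa_p$ was shown in Proposition \ref{prop:scalar}.
\end{proof}

\begin{remark}
Minimizers need not be $C^1$, even for the uniform measure $\lambda$ on $(-1,1)$. Let $m=1$, $p=2$ and $u_0(x)=|x|+\frac32\mu(2|x|-1)$. If $(\phi,\psi)\in\cA(\lambda)$, then $\phi\in W^{1,2}(-1,1)$ by \cite{Haj}, and $|\phi'|\le2\psi$ wherever $\phi$ is differentiable and $\psi$ is approximately continuous, up to a null set. Hence
\[
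3\int_0^1(2x-1)\phi\di x=2\iint_{0<y<x<1}\big(\phi(x)-\phi(y)\big)\di y\di x+\int_0^1x(1-x)\phi'\di x\le\int_0^1\psi\di x ,
\]
because $x^2+(1-x)^2+2x(1-x)=1$. By reflection, $\mu\int(\psi-3(2|x|-1)\phi)\di\lambda\ge0$, with equality for $(\phi,\psi)=(|x|,\frac12)$. This linear functional is the differential of $J_\mu$ at $(|x|,\frac12)$. By convexity, the minimizer is $c(x)=|x|$.
\end{remark}

From now on $\mu\in(0,+\infty]$, and we set
\[
M:=(18R)^p,\qquad\Phi_\mu(v):=\F_\mu(\lambda_{|v|})\quad\text{for }v\in L^1(\Omega).
\]

\begin{proposition}[Dependence on the measure]\label{prop:dep}
The optimal pair for a probability measure $\lambda$ has a representative $(c,g)$ which satisfies \eqref{eq:haj} for all $x,y\in\R^d$, such that $|c|\le R$, $c$ is $16R\mu^{-1/p}$-Lipschitz and $g\le16R\mu^{-1/p}$. For every probability measure $\lambda'$,
\begin{equation}\label{eq:dep}
\F_\mu(\lambda')\le J_\mu(\lambda';c,g)\le\F_\mu(\lambda)+M\|\lambda-\lambda'\| .
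\end{equation}
Moreover, for $v,w\in L^1(\Omega)$ with $v\ne0$,
\begin{equation}\label{eq:Phi}
|\Phi_\mu(v)-\Phi_\mu(w)|\le M\,\frac{\|v-w\|_{L^1}}{\|v\|_{L^1}} .
\end{equation}
\end{proposition}

\begin{proof}
Let $K:=8R\mu^{-1/p}$. There is a Borel set $A$ with $\lambda(A)=1$ on which \eqref{eq:haj} holds, $|c|\le R$ and $g\le K$. This follows from Theorem \ref{th:lip} if $\mu<+\infty$, and from $g=0$ otherwise. Extend $c|_A$ to a $2K$-Lipschitz map with $|c|\le R$, and put $g:=2K$ outside $A$. Then \eqref{eq:haj} holds everywhere, so $(c,g)\in\cA(\lambda')$. Since
\[
0\le|c-u_0|^p+\mu g^p\le(2R)^p+(16R)^p\le M,
\]
estimate \eqref{eq:dep} follows from \eqref{eq:tv}. If $w\neq0$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\|\lambda_{|v|}-\lambda_{|w|}\|=\frac12\bigg\|\frac{|v|}{\|v\|_{L^1}}-\frac{|w|}{\|w\|_{L^1}}\bigg\|_{L^1}\le\frac{\|v-w\|_{L^1}}{\|v\|_{L^1}},
\end{equation}
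and we obtain \eqref{eq:Phi} by applying \eqref{eq:dep} in both directions. If $w=0$, it follows from $0\le\Phi_\mu(v)\le R^p$.
\end{proof}

\section{Optimal segmentations and convergence of minimizers}\label{sec:seg}

We eliminate $c^{(1)}$ and $c^{(2)}$ by setting
\[
\Psi_\mu(v):=\Phi_\mu(v)+\Phi_\mu(1-v),\qquad\cG_\mu(E):=\Psi_\mu(\chi_E)+\nu P(E).
\]
By Lemma \ref{lem:exist}, the optimal segmentations are the minimizers of $\cG_\mu$. Note that $\cG_\mu(E)=\cG_\mu(\Omega\setminus E)$. By \eqref{eq:Phi}, $\Psi_\mu$ is continuous on $L^1(\Omega)$ except possibly at the constants $0$ and $1$. It is lower semicontinuous everywhere, because $\Phi_\mu\ge0=\Phi_\mu(0)$.

\begin{theorem}[Existence and almost minimality]\label{th:nec}
The functional $\cG_\mu$ has a minimizer, and every minimizer satisfies \eqref{eq:Lambda} with
\[
\Lambda=\frac2{(\gamma|\Omega|)^d}\Big(\frac M\nu\Big)^{d+1}.
\]
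\end{theorem}

\begin{proof}
Existence follows from compactness in $BV(\Omega)$ and lower semicontinuity. Let $E$ be a minimizer. Passing to the complement if necessary, we assume $|E|\le|\Omega|/2$. If $|E|=0$, then \eqref{eq:Lambda} is trivial. Otherwise we compare $E$ with the empty set. By \eqref{eq:iso} and \eqref{eq:Phi},
\[
\nu\gamma|E|^{(d-1)/d}\le\nu P(E)\le\Phi_\mu(1)-\Phi_\mu(1-\chi_E)\le M\frac{|E|}{|\Omega|},
\]
so $|E|\ge(\nu\gamma|\Omega|/M)^d$. For an arbitrary $F\subset\Omega$, minimality and \eqref{eq:Phi} now give
\[
\nu P(E)-\nu P(F)\le\Psi_\mu(\chi_F)-\Psi_\mu(\chi_E)\le M\Big(\frac1{|E|}+\frac1{|\Omega\setminus E|}\Big)|E\triangle F|\le\nu\Lambda|E\triangle F| .\qedhere
\]
\end{proof}

The converse is an exact recovery statement. Results of this kind for smooth sets and large fidelity weights are known for other models; see \cite{ABD,CE}.

\begin{theorem}[Exact recovery]\label{th:suff}
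Let $E$ be a $\Lambda$-minimizer with $a:=\min\{|E|,|\Omega\setminus E|\}>0$, and let $u_0=L\chi_Ee$ with $L>0$ and $|e|=1$. If
\[
\beta:=\Big(\frac{L}{2(1+\mu^{-1/p}\diam\Omega)}\Big)^p>\frac{\nu\Lambda|\Omega|^2}a,
\]
then the minimizers of $\cG_\mu$ are, up to null sets, exactly $E$ and $\Omega\setminus E$.
\end{theorem}

\begin{proof}
Let $\lambda$ be a probability measure on $\Omega$ with optimal pair $(c,g)$, and put $q:=|c-u_0|+g\diam\Omega$. Outside a null set, \eqref{eq:haj} gives $L\le q(x)+q(y)$ for $x\in E$ and $y\in\Omega\setminus E$. Hence $q\ge L/2$ holds $\lambda$-a.e.\ on at least one of these two sets. Since
$q\le(1+\mu^{-1/p}\diam\Omega)(|c-u_0|^p+\mu g^p)^{1/p}$,
we conclude that
\[
\F_\mu(\lambda)\ge\beta\min\{\lambda(E),\lambda(\Omega\setminus E)\}.
\]
Let $F\subset\Omega$, $F^c:=\Omega\setminus F$ and $\rho:=\min\{|E\triangle F|,|E\triangle F^c|\}$. Applying this bound to both phases,
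\[
\Psi_\mu(\chi_F)\ge\frac\beta{|\Omega|}\Big(\min\{|F\cap E|,|F\setminus E|\}+\min\{|F^c\cap E|,|F^c\setminus E|\}\Big).
\]
The bracket is one of the numbers $|E|$, $|\Omega\setminus E|$, $|E\triangle F|$, $|E\triangle F^c|$, so it is at least $\min\{a,\rho\}\ge a\rho/|\Omega|$. On the other hand, $\Psi_\mu(\chi_E)=0$, and \eqref{eq:Lambda} applied to $F$ and $F^c$ gives $P(F)\ge P(E)-\Lambda\rho$. Therefore
\[
\cG_\mu(F)-\cG_\mu(E)\ge\Big(\frac{\beta a}{|\Omega|^2}-\nu\Lambda\Big)\rho ,
\]
which is positive unless $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) is Theorem \ref{th:nec}. Part (ii) is Theorem \ref{th:suff} if $0<|E|<|\Omega|$. Otherwise the image is a.e.\ constant and $\cG_\mu=\nu P$. By \eqref{eq:iso}, the only minimizers are then $\emptyset$ and $\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edges}]
The regularity of $\Omega\cap\partial E$ and the size of the singular set follow from Theorems \ref{th:nec} and \ref{th:reg}. Near a regular point, write $E$ as the subgraph of a $C^1$ function $\phi$. Testing \eqref{eq:Lambda} with the subgraphs of $\phi+t\zeta$, where $\zeta\in C_c^1$ and $t\to0^\pm$, gives
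\[
\Big|\int\frac{\nabla\phi\cdot\nabla\zeta}{\sqrt{1+|\nabla\phi|^2}}\Big|\le\Lambda\int|\zeta| .
\]
Thus the weak mean curvature is bounded by $\Lambda$. For $d=2$ this says that $\phi'/\sqrt{1+\phi'^2}$ is Lipschitz, so $\phi$ is locally $C^{1,1}$.

For the remaining claims, suppose that a vector field $V$ with $|V|\le1$ is tangent to $\partial\Omega$, equals the outer normal of $E$ on $\partial^*E$, and is regular enough for the Gauss--Green formula. Then, for every $F$,
\begin{equation}\label{eq:calib}
P(E)-P(F)\le\int_\Omega(\chi_E-\chi_F)\dive V\di x .
\end{equation}
If $E\Subset\Omega$ has $C^{1,1}$ boundary, we can take $V$ Lipschitz with compact support. Hence $E$ is a $\Lambda$-minimizer, and Theorem \ref{th:main} applies.

Finally, let $\Omega$ be the unit ball in $\R^4\times\R^4$, let $\psi(x):=|x'|^4-|x''|^4$ for $x=(x',x'')$, and let $E:=\Omega\cap\{\psi<0\}$. Its boundary is the Simons cone, which is singular at the origin. De Philippis and Paolini \cite{DPP} observed that $V_0:=\nabla\psi/|\nabla\psi|$ satisfies $\psi\dive V_0\ge0$. Thus $(\chi_E-\chi_F)\dive V_0\le0$. The field $V_1:=(V_0\cdot x)x$ is Lipschitz on $\Omega$ and vanishes on the cone. The difference $V:=V_0-V_1$ satisfies $|V|\le1$ and is tangent to $\partial\Omega$. It is smooth away from the origin, with $|\nabla V|\le C/|x|$, so \eqref{eq:calib} holds by a cut-off argument. This gives \eqref{eq:Lambda} with $\Lambda=\|\dive V_1\|_{L^\infty(\Omega)}$, and $E$ is an optimal segmentation by Theorem \ref{th:main}.
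\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conv}]
Let
\[
G_n(v):=\Psi_{\mu_n}(v)+\frac\nu{c_W}\E^{GL}_{\eps_n}(v).
\]
A triple minimizes $\E_{\mu_n,\eps_n}$ exactly when $v$ minimizes $G_n$ and each $c^{(i)}$ minimizes $\cB_{\mu_n}$ for its measure. A minimizing sequence for $G_n$ is bounded in $W^{1,2}(\Omega)$, by the growth of $W$ and the Poincar\'e inequality. Rellich's theorem, Fatou's lemma and the lower semicontinuity of $\Psi_{\mu_n}$ then yield a minimizer.

Next, $\F_{\mu_n}\to\F_\mu$ uniformly over probability measures on $\Omega$. For $\mu<+\infty$ this follows from $\F_s\le\F_t\le(t/s)\F_s$ for $s\le t$, together with $\F_s\le R^p$. For $\mu=+\infty$, we replace the Lipschitz minimizer by one of its values and obtain
\[
\F_{\mu_n}^{1/p}\le\F_\infty^{1/p}\le\F_{\mu_n}^{1/p}+16R\mu_n^{-1/p}\diam\Omega .
\]
Consequently $\Psi_{\mu_n}\to\Psi_\mu$ uniformly on $L^1(\Omega)$.

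Let $(v_n,c_n^{(1)},c_n^{(2)})$ be minimizers. Since $G_n(v_n)\le G_n(0)\le R^p$, Theorem \ref{th:MM} gives a subsequence with $v_n\to\chi_E$ in $L^1(\Omega)$ and $\cG_\mu(E)\le\liminf_nG_n(v_n)$. Let $F$ have finite perimeter. If $0<|F|<|\Omega|$, let $w_n\to\chi_F$ be a recovery sequence for $\E_{\eps_n}^{GL}$, and recall that $\Psi_\mu$ is continuous at $\chi_F$. Otherwise take $w_n=\chi_F$. In both cases
\[
\limsup_{n\to\infty}G_n(v_n)\le\lim_{n\to\infty}G_n(w_n)=\cG_\mu(F).
\]
Thus $E$ minimizes $\cG_\mu$. The argument applies to every subsequence, so the minimal values converge along the whole sequence.

For $c_n^{(i)}$ choose the representative from Proposition \ref{prop:dep}, or the zero function if its measure is zero. By the Arzel\`a--Ascoli theorem, $c_n^{(i)}\to c^{(i)}$ uniformly on $\overline\Omega$ along a further subsequence. We show that $c^{(1)}$ is optimal for its phase and drop the superscript; the second phase is symmetric. There is nothing to prove if $|E|=0$. Otherwise put $\lambda:=\lambda_{\chi_E}$ and $\lambda_n:=\lambda_{|v_n|}$, so that $\|\lambda_n-\lambda\|\to0$ by \eqref{eq:norm}. With $g_n$ as in Proposition \ref{prop:dep}, two applications of \eqref{eq:dep} give
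\[
J_{\mu_n}(\lambda;c_n,g_n)\le\F_{\mu_n}(\lambda)+2M\|\lambda_n-\lambda\|\to\F_\mu(\lambda).
\]
If $\mu<+\infty$, then $(c_n,g_n)$ is a minimizing sequence for $J_\mu(\lambda;\cdot)$, and $c$ is optimal by Lemma \ref{lem:exist}. If $\mu=+\infty$, then $c$ is constant and $\int|c-u_0|^p\di\lambda\le\F_\infty(\lambda)$, so $c$ is again optimal.

Finally, couple $\lambda_n$ and $\lambda$ by leaving their common part, of mass $1-\|\lambda_n-\lambda\|$, on the diagonal. Then
\[
d_{\TL^p}\big((\lambda_n,c_n),(\lambda,c)\big)^p\le\sup_\Omega|c_n-c|^p+\big((\diam\Omega)^p+(2R)^p\big)\|\lambda_n-\lambda\|\to0 .
\]
If $0<|E|<|\Omega|$, this holds for both phases, which is convergence in $\CL^p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABD} G.~Alberti, G.~Bouchitt\'e, and G.~Dal Maso. The calibration method for the Mumford--Shah functional and free-discontinuity problems. \emph{Calc. Var. Partial Differential Equations}, 16:299--333, 2003.

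\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{CE} T.~F. Chan and S.~Esedo\=glu. Aspects of total variation regularized $L^1$ function approximation. \emph{SIAM J. Appl. Math.}, 65:1817--1837, 2005.

\bibitem{CV} T.~F. Chan and L.~A. Vese. Active contours without edges. \emph{IEEE Trans. Image Process.}, 10:266--277, 2001.

\bibitem{DM} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.

\bibitem{DLF} C.~De Lellis and M.~Focardi. \emph{The Regularity Theory for the Mumford--Shah Functional on the Plane}. EMS Press, 2025.

\bibitem{DPP} G.~De Philippis and E.~Paolini. A short proof of the minimality of Simons cone. \emph{Rend. Semin. Mat. Univ. Padova}, 121:233--241, 2009.

\bibitem{Dud} R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

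\bibitem{FKST} I.~Fonseca, L.~M. Kreusser, C.-B. Sch\"onlieb, and M.~Thorpe. $\Gamma$-convergence of an Ambrosio--Tortorelli approximation scheme for image segmentation. arXiv:2202.04965.

\bibitem{FT} I.~Fonseca and L.~Tartar. The gradient theory of phase transitions for systems with two potential wells. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111:89--102, 1989.

\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.}, 220:193--241, 2016.

\bibitem{Haj} P.~Haj\l asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 5:403--415, 1996.

\bibitem{Jiang} R.~Jiang. Lipschitz continuity of solutions of Poisson equations in metric measure spaces. arXiv:1004.1101.

\bibitem{Kir} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.

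\bibitem{KRS} P.~Koskela, K.~Rajala, and N.~Shanmugalingam. Lipschitz continuity of Cheeger-harmonic functions in metric measure spaces. \emph{J. Funct. Anal.}, 202:147--173, 2003.

\bibitem{Mag} F.~Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{MT} U.~Massari and I.~Tamanini. Regularity properties of optimal segmentations. \emph{J. Reine Angew. Math.}, 420:61--84, 1991.

\bibitem{Mod} L.~Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.}, 98:123--142, 1987.

\bibitem{MS} D.~Mumford and J.~Shah. Optimal approximations by piecewise smooth functions and associated variational problems. \emph{Comm. Pure Appl. Math.}, 42:577--685, 1989.

\bibitem{OAI} OpenAI. Interior regularity of planar Mumford--Shah minimizers. Preprint, \texttt{github.com/openai/math}, 2026.

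\bibitem{SV} S.~Schulz and I.~Y. Violo. Regularity for quasilinear elliptic equations in metric measure spaces. arXiv:2510.27564.

\bibitem{Ste} P.~Sternberg. The effect of a singular perturbation on nonconvex variational problems. \emph{Arch. Rational Mech. Anal.}, 101:209--260, 1988.

\bibitem{TYW} A.~Tsai, A.~Yezzi, and A.~S. Willsky. Curve evolution implementation of the Mumford--Shah functional for image segmentation, denoising, interpolation, and magnification. \emph{IEEE Trans. Image Process.}, 10:1169--1186, 2001.

\bibitem{VC} L.~A. Vese and T.~F. Chan. A multiphase level set framework for image segmentation using the Mumford and Shah model. \emph{Int. J. Comput. Vis.}, 50:271--293, 2002.

\end{thebibliography}

\appendix

\section{Crossing Edges in the Gradient Model}\label{app}

We show that the use of the Haj\l asz seminorm is essential in Theorem \ref{th:main}. Let $\Omega=(-1,1)^2$ and $m=1$. We minimize \eqref{eq:local} over pairs $(F,u)$, where $F$ has finite perimeter and $u=c^{(1)}\chi_F+c^{(2)}\chi_{\Omega\setminus F}$ belongs to $SBV(\Omega)$, with jump set satisfying $\cH^1(J_u\setminus\partial^*F)=0$; see \cite{AFP} for the notation. Number the four quadrants counterclockwise, and let $k_0=j$ on the $j$-th quadrant.

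\begin{proposition}
Let $1<p<+\infty$, $\mu,\nu\in(0,+\infty)$ and $u_0=Lk_0$. For large $L$, the minimizers of \eqref{eq:local} are exactly the pairs in which $u=u_0$ and $F$ is $E:=\Omega\cap\{x_1x_2>0\}$ or its complement. The same holds if the two integrals in \eqref{eq:local} are replaced by averages.
\end{proposition}

\begin{proof}
The pair $(E,u_0)$ has energy $4\nu$. Let $(F,Lw)$ have energy at most $4\nu$, and put $B:=\int_\Omega(|w-k_0|^p+\mu|\nabla w|^p)\di x$. For either version of the energy,
\begin{equation}\label{eq:A1}
\tfrac14L^pB+\nu P(F)\le4\nu .
\end{equation}
Below, $C$ depends only on $p$ and $\mu$.

We first round $w$. For $j=1,2,3$, on the set $\{j+\frac13<w<j+\frac23\}$ we have $|w-k_0|\ge\frac13$, and hence $|\nabla w|\le3^p|w-k_0|^p+|\nabla w|^p$. By the coarea formula there is $t_j\in(j+\frac13,j+\frac23)$ such that $\{w>t_j\}$ has finite perimeter and $\cH^1(\partial^*\{w>t_j\}\setminus\partial^*F)\le CB$. The function $k:=1+\sum_j\chi_{\{w>t_j\}}$ equals $k_0$ wherever $|w-k_0|<\frac13$. Therefore
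\begin{equation}\label{eq:A2}
|\{k\ne k_0\}|+\cH^1(J_k\setminus\partial^*F)\le CB .
\end{equation}

Let $G:=\{k\text{ is odd}\}$ and $Z:=F\triangle G$. Replacing $F$ by its complement if necessary, we assume $|Z|\le2$. Up to $\cH^1$-null sets, $\partial^*Z=\partial^*F\triangle\partial^*G$ and $\partial^*G\subset J_k$. Thus
\[
P(Z)+P(G)=P(F)+2\cH^1(\partial^*G\setminus\partial^*F)\le4+CB .
\]
Now $|G\triangle E|\le CB$ and $B\le16\nu L^{-p}$. The lower semicontinuity of the perimeter at $E$ shows that $P(Z)\to0$ as $L\to\infty$, uniformly over the pairs under consideration. By \eqref{eq:iso}, we have $|Z|\le\frac18P(Z)$ for large $L$.

Let $\sigma(j)\in\{-1,1\}^2$ be the vector of signs of the coordinates in the $j$-th quadrant, and put $\xi:=\frac12\chi_{\Omega\setminus Z}\,\sigma(k)$. By \eqref{eq:A2} and an integration by parts,
\[
4-|Z|-CB\le\int_\Omega\sigma(k_0)\cdot\xi\di x=\sum_{l=1}^2\int_\Omega(1-|x_l|)\di D_l\xi_l\le\int_{J_\xi}|\xi^+-\xi^-|\di\cH^1 .
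\]
On $\partial^*Z$ the jump of $\xi$ has size $1/\sqrt2<\frac34$. On $\partial^*F\setminus\partial^*Z$ the two traces of $k$ have different parities, so they correspond to adjacent quadrants and the jump is at most $1$. All remaining jumps lie in $J_k\setminus\partial^*F$ and are at most $\sqrt2$. Since $\cH^1(\partial^*Z\setminus\partial^*F)\le CB$, the last integral is at most $P(F)-\frac14P(Z)+CB$. Hence $P(F)\ge4+\frac18P(Z)-CB$, and \eqref{eq:A1} gives
\[
\big(\tfrac14L^p-C\nu\big)B+\tfrac\nu8P(Z)\le0 .
\]
For large $L$ this forces $B=0$ and $|Z|=0$, that is, $w=k_0$ and $F=E$ up to null sets.
\end{proof}

By Corollary \ref{cor:edges}, this set $E$ is not an optimal segmentation for \eqref{eq:sharp}, for any image and any choice of the parameters.

\end{document}
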